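\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{observation}[definition]{Observation}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}

\newcommand{\name}[1]{\textsc{#1}}
\newcommand{\lc}{\stackrel{c}{\rightharpoonup}}

\title{Counting Lazy Improvement Steps Without a Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le Roux and Pauly showed that in a finite sequential game, a player with an acyclic preference of height $h$ makes at most $(h-1)\Delta$ lazy improvement steps, whatever the preferences of the other lazy players. Here $\Delta$ is the number of her edges minus the number of her vertices. We give a short proof that uses neither a potential nor induction on the tree. When a player returns to an edge that she dropped earlier, she finds the outcome that she left there, so most of her gains cancel.

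We also give a short proof of their transfinite convergence theorem. On a countable tree, a player with a win-lose objective and a $\Delta^0_2$ winning set makes only countably many lazy improvement steps, again whatever the preferences of the other lazy players. One application of the Baire category theorem replaces the induction over the difference hierarchy.
\end{abstract}

\section{Introduction}
When players take turns switching to better strategies, they can only come to rest at a Nash equilibrium, but they may never come to rest. The usual way to exclude this is to exhibit a potential \cite{shapley}. Sequential games need not have one, since a player may alter her choices in unvisited parts of the tree and thereby create cycles.

\name{Kukushkin} \cite[Theorem 3]{kukushkin} showed that in finite games with real payoffs the cycles disappear if choices may be altered only along the new play. \name{Le Roux} and \name{Pauly} \cite{lp16,lp20} named these dynamics \emph{lazy improvement}. Their main theorem \cite[Theorems 10 and 17]{lp16} gives, in a finite game, a quadratic bound on the number of steps of each player with an acyclic preference, even if other players have cyclic ones. They obtain the bound from a measure on strategy profiles, defined by recursion on the tree and analysed by three structural inductions. Recently \name{Milchtaich} \cite[Lemma 2]{milchtaich} gave a short proof of acyclicity for a slightly more restrictive rule. It assumes real payoffs for all players and does not give this bound. Related dynamics have been studied on directed graphs \cite{andersson} and for coalitions \cite{brihaye}.

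We prove the full theorem by adding up the gains of one player in two ways, first step by step and then edge by edge. We also treat the main result of \cite{lp16} on infinite games. The two proofs have the following features:
\begin{itemize}
\item In finite games, no measure on profiles is defined, so no invariant has to be checked. There is no induction on the tree and no case distinction on who owns a vertex. The opponents matter only through the fact that a lazy player does not touch a subtree that the new play does not visit.
\item For win-lose objectives with $\Delta^0_2$ winning sets on countable trees, the only outside tool is the Baire category theorem. The countability result then holds for each player separately, and the assumption of finitely many players in \cite[Theorem 27]{lp16} can be dropped.
\end{itemize}

Section~\ref{sec:background} fixes notation and Section~\ref{sec:lazy} recalls lazy improvement. Section~\ref{sec:finite} proves the main theorem. Section~\ref{sec:infinite}, which is independent of it, deals with infinite games. Section~\ref{sec:examples} shows that the finite bound is attained and that the infinite result needs a countable tree.

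\section{Background and Notation}
\label{sec:background}
We use the model of \cite{lp16}. Trees have their root at the top, and every vertex has finite depth. A \emph{play} is a maximal path from the root.

\begin{definition}[Sequential games]
A sequential game $g$ consists of a rooted tree $T$, a set $A$ of players, an owner in $A$ for each non-leaf vertex, a map $v$ from plays to a set $O$ of outcomes, and a binary relation $\prec_a$ on $O$ for each $a\in A$, called the preference of $a$. The game is finite if $T$ is.
\end{definition}

A \emph{profile} $s$ chooses one outgoing edge at each non-leaf vertex. Following the chosen edges from the root gives the \emph{play of $s$}, whose outcome we write $v(s)$. The profile $s$ is a \emph{Nash equilibrium} if no player $a$ can obtain a profile $s'$ with $v(s)\prec_a v(s')$ by changing choices at her own vertices only.

The \emph{edges of $a$} are those going out of her vertices. In a finite game, let $\Delta(g,a)$ be the number of her edges minus the number of her vertices. Thus every profile leaves exactly $\Delta(g,a)$ edges of $a$ unchosen. A vertex is \emph{below} an edge if it lies in the subtree rooted at the lower end of that edge.

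A preference has \emph{height at most $h$} if there is no chain $o_0\prec_a o_1\prec_a\dots\prec_a o_h$. Such a preference is acyclic, but need not be transitive or total.

\section{Lazy improvement}
\label{sec:lazy}

\begin{definition}[Lazy conversion and improvement \cite{kukushkin,lp16}]
We write $s\lc_a s'$, and speak of a \emph{lazy conversion by $a$}, if each vertex at which $s$ and $s'$ differ is owned by $a$ and lies on the play of $s'$. It is a \emph{lazy improvement} if moreover $v(s)\prec_a v(s')$.
\end{definition}

We call the plays of $s$ and $s'$ the \emph{old} and the \emph{new} play of the conversion, and likewise for outcomes. In a sequence of lazy conversions, each \emph{step} is attributed to the player who performs it. Both of our theorems rest on Observation~\ref{obs:frozen} below.

\begin{observation}\label{obs:frozen}
If an edge is unchosen after a lazy conversion, then the conversion changed nothing below that edge.
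\end{observation}
\begin{proof}
The new play does not use the edge, so it contains no vertex below it.
\end{proof}

The next observation, from \cite{lp16}, serves only to identify where the dynamics stop.

\begin{observation}\label{obs:nash}
A profile admits no lazy improvement iff it is a Nash equilibrium.
\end{observation}
\begin{proof}
A lazy improvement is a profitable deviation. Conversely, let $s'$ be a profitable deviation of $a$ from $s$. Let $s''$ agree with $s'$ on the play of $s'$ and with $s$ elsewhere. Then $s\lc_a s''$ and $v(s'')=v(s')$.
\end{proof}

\section{Termination in finite games}
\label{sec:finite}

Theorem~\ref{thm:finite} below is \cite[Theorem 17]{lp16}. The other players need not improve at all, so it applies to every sequence of lazy improvement, whatever their preferences.

\begin{theorem}\label{thm:finite}
Let $g$ be a finite game in which the preference of player $a$ has height at most $h$. In any sequence of lazy conversions in which all steps of $a$ are improvements, $a$ makes at most $(h-1)\cdot\Delta(g,a)$ steps.
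\end{theorem}

\begin{proof}
Let the \emph{rank} of an outcome $o$ be the largest $k$ for which there is a chain $o_0\prec_a\dots\prec_a o_k=o$. Ranks lie between $0$ and $h-1$, and each step of $a$ raises the rank by at least $1$. We may assume that the sequence is finite, with $N$ steps of $a$.

Carry out each step of $a$ one changed vertex at a time, from the top down. The changed vertices lie on the new play of the step, so each of them is on the current play when its turn comes. Each single change is therefore a lazy conversion, not necessarily improving, that \emph{drops} an edge of its old play and \emph{picks} an edge of its new play. Score the drop as minus the rank of the old outcome, and the pick as plus the rank of the new outcome. The scores within a step telescope to at least $1$, so the total score is at least $N$.

Now add up the scores edge by edge. The drops and picks of an edge alternate. Between a drop and the next pick nothing changes below the edge, by Observation~\ref{obs:frozen}. So the pick restores the very play that the drop abandoned, and their scores cancel. The only picks left over are the first picks of the initially unchosen edges of $a$. There are at most $\Delta(g,a)$ of these, each scoring at most $h-1$, and no drop has a positive score. Hence $N\le(h-1)\cdot\Delta(g,a)$.
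\end{proof}

The other termination statements \cite[Theorem 10 and Corollary 18]{lp16} follow at once.

\begin{corollary}\label{cor:finite}
Consider a sequence of lazy improvement in a finite game with $l$ leaves.
\begin{enumerate}
\item Each player with an acyclic preference makes only finitely many steps.
\item If all preferences have height at most $h$, the sequence has at most $(h-1)(l-1)$ steps. If it cannot be extended, it then ends at a Nash equilibrium.
\end{enumerate}
\end{corollary}
\begin{proof}
For 1, discard the outcomes that do not occur in the game. An acyclic relation on the remaining ones has height at most $l$. For 2, the sum $\sum_a\Delta(g,a)$ is the number of edges minus the number of non-leaf vertices, which is $l-1$. The last claim is Observation~\ref{obs:nash}.
\end{proof}

As noted in \cite{lp16}, acyclicity is necessary: a player who chooses directly among the outcomes of a preference cycle can improve forever.

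The rank function is taken from \name{Le Roux} and \name{Pauly}. They sum it over a multiset of outcomes that $a$ avoids in a profile, and they describe this approach as the closer of their two proofs to that of \name{Kukushkin} \cite[Section 4]{lp20}. They then determine the size of the multiset, its behaviour under steps of other players, and its behaviour under steps of $a$ \cite[Observation 14, Lemmas 15 and 16]{lp16}. Our total score equals the total decrease of their measure, which is why the bounds agree. Following each edge through time makes the multiset and all three statements unnecessary. The device of splitting an update into single changes also appears in \cite[Lemma 8]{brihaye}, for different dynamics.

\section{Convergence in infinite games}
\label{sec:infinite}

In an infinite game the dynamics may run through infinitely many steps, and are then continued from an accumulation point. The following is the notion of \cite{lp16}, spelled out for the product topology on profiles. Countable includes finite.

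\begin{definition}[Ordinal sequences]\label{def:ordinal}
An ordinal sequence of lazy conversions is a family of profiles $(s_\beta)_{\beta<\alpha}$ such that:
\begin{itemize}
\item if $\beta+1<\alpha$, then $s_{\beta+1}$ arises from $s_\beta$ by a lazy conversion, called a step;
\item if $\lambda<\alpha$ is a limit ordinal and $F$ is a finite set of vertices, then $s_\beta$ agrees with $s_\lambda$ on $F$ for cofinally many $\beta<\lambda$.
\end{itemize}
It is an ordinal sequence of lazy improvement if all steps are improvements.
\end{definition}

Two distinct plays with $n$ common vertices are given distance $2^{-n}$. This makes the plays a complete metric space, in which the sets of plays through a given vertex form a base. A set is $G_\delta$ if it is a countable intersection of open sets, and $\Delta^0_2$ if both it and its complement are $G_\delta$. Player $a$ has a \emph{win-lose objective} with \emph{winning set} $W$ if $v(p)\prec_a v(q)$ holds exactly for the plays $p\notin W$ and $q\in W$. We use the Baire category theorem \cite[Theorem 8.4]{kechris} in this form: two dense $G_\delta$ subsets of a non-empty complete metric space intersect.

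A step \emph{enters} a vertex $c$ if $c$ is on its new play but not on its old play, and it \emph{leaves} $c$ in the opposite case. Lemma~\ref{lem:alternate} below is a version of \cite[Lemma 7]{lp16} for arbitrary vertices and ordinal sequences. Its proof attributes an unvisited vertex to the last player who turns away from it. This idea is not new: for leaves it amounts to the avoided outcomes of \cite{lp16}, and we believe that it goes back to \cite{kukushkin}.

\begin{lemma}\label{lem:alternate}
In an ordinal sequence of lazy conversions, between any two steps of a player $a$ that enter a vertex $c$ there is a step of $a$ that leaves $c$, and vice versa.
\end{lemma}
\begin{proof}
If $c$ is not on the play of a profile, then some ancestor of $c$ points away from $c$. Say that the owner of the lowest such ancestor \emph{blocks} $c$.

Consider a step by a player $b$, and an ancestor $t$ of $c$ that $b$ does not own. The choice at $t$ is unchanged. If it points away from $c$, then the choices between $t$ and $c$ are unchanged too, by Observation~\ref{obs:frozen}. Hence a player other than $b$ blocks $c$ before the step iff she does so after it.

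Let $B$ be the set of profiles in which $a$ blocks $c$. Steps of other players thus preserve membership in $B$. In a step of $a$, either another player blocks $c$ in both profiles, or each of the two profiles is in $B$ exactly when its play misses $c$. So the steps that go out of $B$ are precisely the steps of $a$ that enter $c$, and those that go into $B$ are precisely the steps of $a$ that leave $c$.

Membership in $B$ depends only on the finitely many ancestors of $c$. So the first change of membership after a given index cannot occur at a limit ordinal. Between two steps out of $B$ there is therefore a step into $B$, and vice versa.
\end{proof}

\begin{theorem}\label{thm:infinite}
Consider a game on a countable tree in which player $a$ has a win-lose objective with a $\Delta^0_2$ winning set $W$. In any ordinal sequence of lazy conversions in which all steps of $a$ are improvements, $a$ makes only countably many steps.
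\end{theorem}
\begin{proof}
Suppose that $a$ makes uncountably many steps. Each has its old play outside $W$ and its new play in $W$. Let $U$ be the set of vertices that lie on the old play of uncountably many of her steps. By Lemma~\ref{lem:alternate}, and since the steps are well-ordered, she leaves a vertex uncountably often iff she enters it uncountably often. So $U$ is also the set of vertices that lie on the new play of uncountably many of her steps.

Let $K$ be the closed set of plays contained in $U$. There are only countably many vertices outside $U$, so all but countably many steps of $a$ have both their plays in $K$. Hence $K$ is non-empty, and every vertex of $U$ lies on an old play in $K\setminus W$ and on a new play in $K\cap W$. These two disjoint $G_\delta$ sets are thus both dense in $K$, which contradicts the Baire category theorem.
\end{proof}

Corollary~\ref{cor:infinite} below gives \cite[Theorem 27 and Corollary 28]{lp16} for any number of players. The former statement does not mention the size of the tree. We read it as a statement about countable trees, since Example~\ref{ex:uncountable} shows that under Definition~\ref{def:ordinal} it fails otherwise.

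\begin{corollary}\label{cor:infinite}
Consider a game on a countable tree in which all players have win-lose objectives with $\Delta^0_2$ winning sets. Every ordinal sequence of lazy improvement has countable length. If the tree is finitely branching, every such sequence can be extended to a maximal one, and every maximal one ends at a Nash equilibrium.
\end{corollary}
\begin{proof}
Only the countably many players who own a vertex can improve, and each does so countably often by Theorem~\ref{thm:infinite}. So the length is countable, and extending a sequence for as long as possible must stop before $\omega_1$. With finite branching the space of profiles is compact, so a sequence of limit length can be extended by any point common to the closures of its tails. A maximal sequence therefore has a last profile, which is a Nash equilibrium by Observation~\ref{obs:nash}.
\end{proof}

\section{Some examples}
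\label{sec:examples}

Our first example is a variant of the game in \cite[Observation 19]{lp16}. It shows that the bound of Theorem~\ref{thm:finite} is attained exactly, for all $h\ge2$ and $\Delta\ge1$.

\begin{example}
The outcomes are $0,\dots,h-1$. Player $a$ prefers larger ones and player $b$ smaller ones. The root belongs to $a$ and has $\Delta+1$ children. Each child belongs to $b$ and has one leaf per outcome. Initially $b$ chooses $h-1$ everywhere.

In rounds $k=h-1,\dots,1$, repeat the following $\Delta$ times: $b$ lowers the current outcome to $k-1$, and $a$ moves to a child at which $b$ chooses $k$. This is possible because round $k$ starts with $b$ choosing $k$ at all $\Delta$ unchosen children, and at least $k$ at the chosen one. All steps are lazy improvements, and $a$ makes $(h-1)\Delta$ of them.
\end{example}

The second example shows that Theorem~\ref{thm:infinite} and Corollary~\ref{cor:infinite} need a countable tree, already for two players with open and closed winning sets.

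\begin{example}\label{ex:uncountable}
Player $a$ owns an infinite path $t_0,t_1,\dots$ starting at the root. Each $t_n$ has further children $u_{n,\xi}$ for $\xi<\omega_1$. These belong to $b$, and each has one leaf won by $a$ and one won by $b$. The infinite play is won by $b$. Initially $a$ follows the infinite path and $b$ chooses the leaves won by $a$.

In round $\xi<\omega_1$, do the following for $n=0,1,\dots$: player $a$ lazily redirects the play to $u_{n,\xi}$, which returns $t_{n-1}$ to the infinite path if $n>0$, and then $b$ switches to her winning leaf there. At each limit index, take the profile in which $a$ follows the infinite path and $b$ retains all her changes so far. This is a pointwise limit of cofinally many earlier profiles, so we obtain an ordinal sequence of lazy improvement of length $\omega_1$.
\end{example}

\begin{thebibliography}{9}

\bibitem{andersson}
D.~Andersson, V.~Gurvich \& T.~D.~Hansen (2009):
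\emph{On acyclicity of games with cycles}.
DIMACS Technical Report 2009-09.

\bibitem{brihaye}
T.~Brihaye, G.~Geeraerts, M.~Hallet \& S.~Le~Roux (2017):
\emph{Dynamics and coalitions in sequential games}.
arXiv:1709.02100.

\bibitem{kechris}
A.~S.~Kechris (1995):
\emph{Classical Descriptive Set Theory}.
Graduate Texts in Mathematics 156, Springer.

\bibitem{kukushkin}
N.~S.~Kukushkin (2002):
\emph{Perfect information and potential games}.
Games and Economic Behavior 38(2), pp.~306--317.

\bibitem{lp16}
S.~Le~Roux \& A.~Pauly (2016):
\emph{A semi-potential for finite and infinite sequential games (extended abstract)}.
In: Proceedings of GandALF 2016. arXiv:1609.04099.

\bibitem{lp20}
S.~Le~Roux \& A.~Pauly (2020):
\emph{A semi-potential for finite and infinite games in extensive form}.
Dynamic Games and Applications 10(1), pp.~120--144. arXiv:1309.2798.

\bibitem{milchtaich}
I.~Milchtaich (2026):
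\emph{Potentials and weak potentials in acyclic and weakly acyclic games}.
arXiv:2608.25966.

\bibitem{shapley}
D.~Monderer \& L.~S.~Shapley (1996):
\emph{Potential games}.
Games and Economic Behavior 14, pp.~124--143.

\end{thebibliography}

\end{document}
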